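# Lower Bounds for Exactly Verifying the Convergence of the Variance in Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su and Wu characterized the convergence of the variances in scalar Gaussian belief propagation (BP) by a semi-definite program (SDP) with two variables per edge, and suggested solving it distributively. This paper shows how far that test can be simplified if it is to remain exact. On every connected graph with $\beta\ge2$ independent cycles, an exact condition with $k$ auxiliary variables and polynomial constraints of degree at most $D$ must have $(k+1)\log D=\Omega(\beta)$. For bounded block size and average degree at least three, the SDP therefore has the optimal number of variables up to a constant factor. Without auxiliary variables, no linear matrix inequality of any size is exact. For a bridge with a cycle on each side, we also find the exact number of real values that a terminating semialgebraic protocol must send across it in the worst case. Sending one whole side, after an elementary reduction, is optimal. On some $N$-node networks, exact verification consequently needs $\Omega(N^3)$ transmissions, although the true marginals need only $O(N^2)$. A linear lower bound is also proved for randomized bit protocols on a family of sparse integer models.**

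***Index Terms*—Communication complexity, convergence, Gaussian belief propagation, lower bound, semi-definite programming.**

## I. Introduction

Gaussian belief propagation (BP) estimates the marginals of a large Gaussian model by exchanging a few numbers along each edge of its graph. It is attractive when the precision matrix is spread over a network and is costly to collect and invert. On a graph with cycles the iteration can break down, so one would like to test a model beforehand.

Diagonal dominance [2] and walk-summability [3] are simple sufficient conditions, and a sufficient condition suited to distributed checking is given in [4]. For the variances, [3] gives an almost exact criterion in terms of an infinite computation tree. Su and Wu [1] obtained an exact and finite criterion, a semi-definite program (SDP) with $2\times2$ blocks. They proposed to solve it distributively, so that the model need not be collected in one place. They left open whether the total cost stays below the $O(N^3)$ of inverting an $N\times N$ matrix [1, Remark 2].

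The convergence threshold is a spectral edge of the universal covering tree, for which other variational formulas [5]–[7] and SDPs [8] are known. These give upper bounds on the difficulty of the test. The closest result in the other direction is due to Watanabe [9]. For generic weights on a graph with $\beta\ge2$ independent cycles, the limiting variances are algebraic functions of a spectral parameter, of degree at least $2^\beta$. That result concerns the value of the fixed point. We know of no earlier lower bound on the size of the convergence condition, or on the communication needed to check it.

In this paper, the following bounds are proved.

1. If $\beta\ge2$, any polynomial vanishing on the convergence boundary has degree at least $\beta2^\beta$. This forces a trade-off between the degree and the number of auxiliary variables of an exact condition, which is tight on complete graphs for degrees up to $2^N$ (Theorem 1).
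2. If $\beta\ge2$, the infinite matrix of [3] cannot be replaced by a finite matrix depending affinely on the model (Theorem 2).
3. For a bridge with a cycle on each side, the number of real messages needed by a semialgebraic protocol is determined exactly (Theorem 3). It follows that exact distributed verification can need $\Omega(N^3)$ transmissions (Corollary 1).
4. On a family of sparse models with bounded integer entries, randomized verification needs $\Theta(N)$ bits across a bridge, while walk-summability needs $O(\log N)$ (Theorem 4).

All four concern exact decisions in the worst case. They do not exclude fast tests that may err near the threshold.

The common tool is a limit in which a spanning tree is contracted, so that the threshold becomes the norm formula of Akemann and Ostrand [5]. Several other ideas are borrowed. Algebraic degree is used to bound semi-definite representations in [10], [11], and the real-root obstruction comes from [12]. Communication with real messages was studied by Abelson [13]. Our Lemma 4 is in the spirit of the lower bound of Luo and Tsitsiklis [14] for finding a root of a sum of two polynomials.

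Section II recalls the convergence condition, and Section III analyzes its boundary. Sections IV and V give the lower bounds on size and on communication. Examples and conclusions follow in Sections VI and VII.

Throughout, $\mathcal N(i)$ is the set of neighbors of node $i$, a dot denotes differentiation with respect to the scalar $g$, and logarithms are to base two. A set is semialgebraic if it is a finite Boolean combination of real polynomial inequalities, and a function is semialgebraic if its graph is.

## II. Gaussian Belief Propagation

Let $\mathbb G$ be a connected simple graph with $N$ nodes, $M$ edges and cycle rank $\beta=M-N+1$. Let $\mathcal P(\mathbb G)$ be the set of precision matrices $\mathbf P\succ0$ whose off-diagonal entries $p_{ij}$ are nonzero exactly on the edges. The message precisions and belief variances are

$$v_{i\to j}(t+1)=\frac{-p_{ij}^2}{p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}v_{k\to i}(t)},\qquad \sigma_i^2(t)=\frac1{p_{ii}+\sum_{k\in\mathcal N(i)}v_{k\to i}(t)}.\tag{1}$$

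As in [1], a message is undefined if its denominator is not positive. By [1, Theorems 4 and 5], the variances converge to positive limits from all nonnegative initializations, under synchronous and totally asynchronous schedulings, if and only if some $\mathbf w\in\mathbb R^{2M}$ satisfies

$$\begin{bmatrix}p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}w_{ki}&p_{ij}\\ p_{ij}&-w_{ij}\end{bmatrix}\succeq0,\qquad p_{ii}+\sum_{k\in\mathcal N(i)}w_{ki}>0\tag{2}$$

for all $i$ and all $j\in\mathcal N(i)$. We then call $\mathbf P$ *convergent*. The next lemma is known [1], [9].

**Lemma 1:** $\mathbf P$ is convergent if and only if there are $g_i>0$ and $v_{i\to j}<0$ with

$$g_i=p_{ii}+\sum_{k\in\mathcal N(i)}v_{k\to i},\qquad v_{i\to j}(g_i-v_{j\to i})=-p_{ij}^2.\tag{3}$$

Equivalently, there are $V_i>0$ and $m_e>0$ with

$$p_{ii}V_i=1+\sum_{e\ni i}m_e,\qquad m_e(1+m_e)=p_{ij}^2V_iV_j\quad(e=\{i,j\}).\tag{4}$$

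*Proof:* A solution of (3) satisfies (2). Conversely, under (2), the iteration started at zero converges to a solution of (3) [1, Lemma 2 and Theorem 4]. The two equations of an edge in (3) give $v_{i\to j}g_i=v_{j\to i}g_j$. Hence (3) and (4) correspond through $V_i=1/g_i$ and $m_e=-v_{j\to i}/g_i$. ■

We also use auxiliary models with parallel edges and self-loops. Every edge has its own weight and two messages, and a self-loop counts twice at its node. Such a model is called convergent if (3), or equivalently (4), is solvable.

**Lemma 2:** Let node $k$ have no self-loop and one or two incident edges. If $p_{kk}\le0$, the model is not convergent. Otherwise, the following operation does not affect convergence.

- Delete $k$.
- For each deleted edge, of weight $a$, subtract $a^2/p_{kk}$ from the diagonal entry at its other end.
- If there were two edges, of weights $a,a'$, join their other ends by a new edge of weight $aa'/p_{kk}$.

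*Proof:* The first claim follows from (4). Let the edges lead to $i$ and $j$ and carry $m$ and $m'$. Put $\alpha=a^2V_i/p_{kk}$ and $\alpha'=a'^2V_j/p_{kk}$. Given a solution of (4), the number $\mu=mm'/(1+m+m')$ satisfies

$$m=\mu+\alpha,\qquad m'=\mu+\alpha',\qquad \mu(1+\mu)=\alpha\alpha'.$$

Assigning $\mu$ to the new edge solves the reduced system. Conversely, given $\mu$, define $m,m'$ by the first two equations and put $V_k=(1+m+m')/p_{kk}$. This solves the original system. For a single edge, take $a'=m'=\mu=0$. ■

## III. Analysis of the Convergence Boundary

In this section $\beta\ge2$. We describe one piece of the boundary and then derive the properties needed for the lower bounds.

### A. Local Description

Fix a spanning tree $T$ with root $r$, and call the other $\beta$ edges *chords*. Parametrize the model by $\boldsymbol\theta=(\mathbf q,\mathbf b,\boldsymbol\rho)$ with $\boldsymbol\rho>\mathbf 0$. A tree edge $e$ has weight $-1/\rho_e$, a chord $f$ has weight $b_f$, and

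$$p_{ii}=q_i+\sum_{e\in T,\ e\ni i}1/\rho_e.\tag{5}$$

Put $y_{i\to j}=v_{i\to j}+1/\rho_e$ on tree edges and $y_{i\to j}=v_{i\to j}$ on chords, and write $z_{i\to j}=g_i-y_{j\to i}$. Then (3) becomes

$$g_i=q_i+\sum_{k\in\mathcal N(i)}y_{k\to i},\tag{6}$$

$$y_{i\to j}(1+\rho_ez_{i\to j})=z_{i\to j}\quad\text{on tree edges},\tag{7}$$

$$y_{i\to j}z_{i\to j}=-b_f^2\quad\text{on chords}.\tag{8}$$

The sign conditions are $g_i>0$, $1+\rho_ez_{i\to j}>0$ on tree edges, and $y_{i\to j}<0$ on chords.

These equations remain meaningful at $\boldsymbol\rho=\mathbf 0$. There, (7) says that the two messages on a tree edge add up to both $g_i$ and $g_j$. So all $g_i$ have a common value $g$, and summing (6) gives

$$g=\sum_iq_i+\sum_f(y_f+y_f'),\tag{9}$$

where $y_f,y_f'$ are the messages on chord $f$. For $g>0$, the only nonpositive solution of (8) is

$$y_f=y_f'=(g-s_f)/2,\qquad s_f=\sqrt{g^2+4b_f^2}.$$

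Thus (9) reads $\sum_iq_i=\psi(g,\mathbf b)$, where

$$\psi(g,\mathbf b)=\sum_fs_f-(\beta-1)g,\qquad \Lambda(\mathbf b)=\min_{g\ge0}\psi(g,\mathbf b).\tag{10}$$

For $\mathbf b>\mathbf 0$ we have $\ddot\psi>0$, and $\dot\psi$ increases from $1-\beta$ to $1$. The minimizer is therefore unique and positive. The function $\Lambda$ is an instance of the formula in [5].

Choose a base point $\boldsymbol\theta^0$ with $\boldsymbol\rho^0=\mathbf 0$, distinct positive $b_f^0$, and $q_i^0=\Lambda(\mathbf b^0)/N$. Let $g^0$ be the corresponding minimizer. With $g=g^0$, equations (6) and (7) determine the tree messages from the leaves upward. We call the result the *base solution*.

Now drop equation (6) at $r$ and treat $g_r=g$ as a parameter. The remaining square system has a nonsingular Jacobian at the base solution. Indeed, in its homogeneous linearization:

- (7) forces the variations of all $g_i$ to vanish;
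- (8) then forces those of the chord messages to vanish, because $g-y_f>|y_f|$;
- (6) and (7) force those of the tree messages to vanish, from the leaves upward.

The implicit function theorem gives a locally unique analytic solution. Define its residual at the root by

$$\Psi(g,\boldsymbol\theta)=g-q_r-\sum_{k\in\mathcal N(r)}y_{k\to r}.\tag{11}$$

At $\boldsymbol\rho=\mathbf 0$ it equals $\psi(g,\mathbf b)-\sum_iq_i$.

Choose a small compact interval $J$ around $g^0$, and then a small open box $\mathcal U$ around $\boldsymbol\theta^0$ on which $\mathbf q,\mathbf b>\mathbf 0$. We can arrange that the sign conditions and $\ddot\Psi>0$ hold on $J\times\mathcal U$. We can also arrange that $\Psi>0$ at both ends of $J$, and that its minimizer $\gamma(\boldsymbol\theta)$ is interior to $J$. Then

$$F(\boldsymbol\theta)=\Psi(\gamma(\boldsymbol\theta),\boldsymbol\theta)$$

is analytic on $\mathcal U$. Let $\mathcal U^+=\mathcal U\cap\{\boldsymbol\rho>\mathbf 0\}$, and let $\boldsymbol\theta'$ denote all coordinates except $q_r$.

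**Proposition 1:** If $\mathcal U$ is small enough, the following claims hold.

P1) $F=Q(\boldsymbol\theta')-q_r$ for an analytic $Q$, and $F=\Lambda(\mathbf b)-\sum_iq_i$ at $\boldsymbol\rho=\mathbf 0$.

P2) $\mathbf P(\boldsymbol\theta)\in\mathcal P(\mathbb G)$ for all $\boldsymbol\theta\in\mathcal U^+$.

P3) For $\boldsymbol\theta\in\mathcal U^+$, the model is convergent if and only if $F(\boldsymbol\theta)\le0$.

*Proof:* P1) follows from (10) and (11).

For P2), write $\mathbf P=\mathbf L_{\boldsymbol\rho}+\mathbf C$, where $\mathbf L_{\boldsymbol\rho}$ is the Laplacian of $T$ with weights $1/\rho_e$. Its kernel is spanned by $\mathbf 1$, and $\mathbf 1^T\mathbf C\mathbf 1>0$ at $\boldsymbol\theta^0$. Hence the sum is positive definite once all $\rho_e$ are small and $\mathbf C$ is close to its base value.

For P3), if $F\le0$, then $\Psi$ has a zero in $J$, which gives a solution of (3). Suppose the converse fails in every box. Then there are convergent models with $F>0$ whose parameters tend to $\boldsymbol\theta^0$. For each, take a solution of (6)–(8) satisfying the sign conditions.

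These solutions are bounded. Chord messages are negative, and on tree edges

$$y_{i\to j}\le z_{i\to j}=q_i+\sum_{k\in\mathcal N(i)\setminus j}y_{k\to i}.$$

Induction along $T$ gives $y_{i\to j}\le\sum_k|q_k|$. Equation (6) and $g_i>0$ then bound the messages from below and the $g_i$ from above.

Pass to a convergent subsequence. Its limit solves (6)–(8) at $\boldsymbol\theta^0$ with a common $g\ge0$. If $g=0$, then $y_fy_f'=(b_f^0)^2$, so $y_f+y_f'\le-2b_f^0$. Now (9) gives $\Lambda(\mathbf b^0)\ge\psi(0,\mathbf b^0)$, which is false.

Thus $g>0$ and $\psi(g,\mathbf b^0)=\Lambda(\mathbf b^0)$, so the limit is the base solution. By local uniqueness, late terms of the subsequence lie on the analytic branch and have $\Psi=0$. This contradicts $F>0$. ■

By P1) and P3), the set

$$\Sigma=\{\boldsymbol\theta\in\mathcal U^+:F(\boldsymbol\theta)=0\}$$

is a nonempty analytic hypersurface, and it is the boundary of the convergent set within $\mathcal U^+$. In particular, it is semialgebraic. The construction, P1) and P3) remain valid when chords are self-loops.

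### B. Algebraic Degree

**Lemma 3:** Let $H_0(q,\mathbf b)$ be a nonzero real polynomial with $H_0(\Lambda(\mathbf b),\mathbf b)=0$ on a nonempty open set of positive vectors. Then its degree in $q$ is at least $\beta2^\beta$. Moreover, every nonempty open subset of $\mathbb R^\beta$ contains a $\mathbf b$ for which $H_0(\cdot,\mathbf b)$ is nonzero and has a non-real root.

*Proof:* See Appendix A. ■

**Proposition 2:** Let $H$ be a nonzero real polynomial in the diagonal and edge entries of $\mathbf P$ that vanishes on a nonempty relatively open subset of $\Sigma$. Then the following claims hold.

P4) The degree of $H$ in $p_{rr}$ is at least $\beta2^\beta$.

P5) At some $\boldsymbol\theta\in\mathcal U^+$ with $F(\boldsymbol\theta)<0$, $H$ as a polynomial in $p_{rr}$ alone is nonzero and has a non-real root.

*Proof:* Clearing the denominators $\rho_e$ in $H(\mathbf P(\boldsymbol\theta))$ gives a nonzero polynomial $\tilde H(q_r,\boldsymbol\theta')$. Its degree in $q_r$ is the degree of $H$ in $p_{rr}$. The analytic function $\tilde H(Q(\boldsymbol\theta'),\boldsymbol\theta')$ vanishes on an open set, and hence on the whole box.

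Divide $\tilde H$ by the highest power of one $\rho_e$ that divides it, and then set $\rho_e=0$. The result is nonzero, and by continuity it still vanishes at $q_r=Q$. Repeat this for every $\rho_e$, and for every $q_i-q_i^0$ with $i\ne r$. After a constant shift of $q_r$, P1) shows that the final polynomial $H_0$ satisfies the hypothesis of Lemma 3. The degree in $q_r$ never increases, which proves P4).

If P5) fails, then $\tilde H(\cdot,\boldsymbol\theta')$ is zero or has only real roots for all $\boldsymbol\theta'$ near the base point with $\boldsymbol\rho>\mathbf 0$. By Hurwitz's theorem this property is closed under limits, so it survives each division and specialization. It therefore holds for $H_0(\cdot,\mathbf b)$ near $\mathbf b^0$, contradicting Lemma 3. ■

### C. Parameters Visible Through a Bridge

Let $\{r,r'\}$ be a bridge, that is, an edge whose removal leaves two components $A\ni r$ and $B\ni r'$. Suppose their cycle ranks $\beta_A,\beta_B$ are positive.

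In $A$, repeatedly delete leaves other than $r$. The remaining nodes other than $r$ that still have degree at least three are the *branch nodes*. If there are $\nu_A$ of them, put

$$d_A=1+\beta_A+\nu_A.\tag{12}$$

Define $d_B$ in the same way. If every node of $A$ other than $r$ has at least three neighbors, then $d_A$ is the number of edges of $A$ plus one.

We select coordinates $\boldsymbol\xi$ on side $A$ in one of two ways, and coordinates $\boldsymbol\eta$ on side $B$ likewise.

- *Short list.* The tree $T$ is arbitrary, and $\boldsymbol\xi$ consists of $q_r$ and the $b_f$ in $A$. It has $1+\beta_A$ entries.
- *Full list.* The tree $T$ consists of the bridge and depth-first search trees from $r$ and $r'$. We append $\rho_e$ for the tree edge directly above each branch node. This gives $d_A$ entries.

With $g_r=g$ prescribed, the equations on $A$ are decoupled from those on $B$ and the bridge. Hence, when all other coordinates are frozen,

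$$\Psi=\Psi_A(g,\boldsymbol\xi)+\Psi_B(g,\boldsymbol\eta).\tag{13}$$

Write $\mathbf h_A=\nabla_{\boldsymbol\xi}\Psi_A$ and $\mathbf h_B=\nabla_{\boldsymbol\eta}\Psi_B$.

**Proposition 3:** For either list, if $\mathcal U$ is small enough, the following claims hold throughout $\mathcal U$. They also hold for $B$.

P6) The vectors $\mathbf h_A$ and $\dot{\mathbf h}_A$ are linearly independent at each $g\in J$.

P7) The components of $\mathbf h_A$ are linearly independent functions of $g$ on every open subinterval of $J$.

*Proof:* By continuity, and analyticity in $g$, it suffices to work at $\boldsymbol\theta^0$ and on all of $J$. There $\partial\Psi/\partial q_i=-1$ and $\partial\Psi/\partial b_f=4b_f/s_f$. The second expression has nonzero derivative in $g$, which proves P6).

First, we compute the derivative in $\rho_e$. Let $e=\{i,j\}$ with $i$ below $j$, and let $n_{ef}\in\{0,1,2\}$ count the ends of chord $f$ below $e$. At $\boldsymbol\rho=\mathbf 0$, the value of $z_{i\to j}$ is

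$$z_e=\sum_{k\text{ below }e}q_k+\sum_fn_{ef}y_f,$$

and $z_{j\to i}=g-z_e$. When only $\rho_e$ is nonzero, the nodes below $e$ share a value $g_k=\tilde g$, and all others have $g_k=g$. Up to $O(\rho_e^2)$, (7) gives

$$y_{i\to j}+y_{j\to i}=\tilde g-\rho_ez_e^2=g-\rho_e(g-z_e)^2.$$

Thus $\tilde g-g=\rho_eg(2z_e-g)+O(\rho_e^2)$. Summing the residuals of (6) gives

$$\Psi=g+\rho_ez_e^2-\sum_kq_k-\sum_f(y_f+y_f')+O(\rho_e^2).$$

By (8), $y_f+y_f'$ is a symmetric function of the values $g_k$ at the two ends of $f$. When these are equal, each of its partial derivatives is therefore $\dot y_f$. Consequently,

$$\partial\Psi/\partial\rho_e=z_e^2-g(2z_e-g)\dot z_e.\tag{14}$$

The derivatives in $q_i$, $b_f$ and $\rho_e$ all have the form $-g^2\frac{d}{dg}(\chi/g)$, with $\chi=-1$, $s_f/b_f$ and $z_e(z_e-g)$, respectively. So a linear relation among the components of $\mathbf h_A$ integrates to

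$$\sum_ec_ez_e(z_e-g)+\sum_fc_f's_f+c''+\kappa g=0,\tag{15}$$

where $\kappa$ is a constant of integration. We must show that $c_e=c_f'=c''=0$.

The polynomials $g^2+4b_f^2$ are squarefree and pairwise coprime. Hence $1$, the $y_f$ and the products $y_fy_{f'}$ over unordered pairs of distinct chords are linearly independent over $\mathbb R(g)$. Expand (15) using $y_f^2=gy_f+b_f^2$ and $s_f=g-2y_f$. The coefficients of $gy_f$ and $y_fy_{f'}$ give

$$\sum_ec_en_{ef}(n_{ef}-1)=0,\qquad\sum_ec_en_{ef}n_{ef'}=0\quad(f\ne f').\tag{16}$$

Next, we deduce that all $c_e$ vanish. This is needed only for the full list. Let $C(i)$ be the sum of the $c_e$ on the path from the root to $i$, and let $i\wedge j$ denote the lowest common ancestor. In a depth-first search tree, each chord joins a lower end $l$ to an ancestor $t$.

The first equation in (16) says that $C(t)=0$ at every upper end. For two distinct chords, the second says that

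$$C(l\wedge l')+C(t\wedge l')+C(l\wedge t')+C(t\wedge t')=0.$$

Each of the last three nodes is $t$, $t'$ or $l\wedge l'$. It follows that $C(l\wedge l')=0$.

A non-root node survives the deletion of leaves exactly when its subtree contains the lower end of a chord. A branch node has at least two surviving edges besides the one to its parent. So it is either an upper end, or equal to $l\wedge l'$ for two distinct chords. Thus $C$ vanishes at every branch node, and working downward gives $c_e=0$ for all $e$.

Finally, (15) now gives $c_f'=0$ and $c''=0$. ■

The proof of P6) also applies when the chords are self-loops.

## IV. Lower Bounds on the Size of the Convergence Condition

### A. Number of Auxiliary Variables

**Definition 1:** Let $D\ge2$. A *$(k,D)$-description* on $\mathbb G$ is a finite Boolean combination $\Phi(\mathbf P,\mathbf w)$ of real polynomial inequalities of total degree at most $D$, such that $\mathbf P\in\mathcal P(\mathbb G)$ is convergent if and only if $\Phi(\mathbf P,\mathbf w)$ holds for some $\mathbf w\in\mathbb R^k$. A different formula may be used for each sign pattern of $\mathbf P$.

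The number of inequalities is unrestricted, and convexity is not required. Through principal minors, the definition covers every SDP feasibility test with $k$ variables whose blocks have size at most $D$ and are affine in $(\mathbf P,\mathbf w)$. In particular, (2) is a $(2M,2)$-description.

We use the following form of quantifier elimination [15, Theorem 14.16]. There is an absolute constant $C_0$ such that a formula with $k$ existentially quantified variables and degree at most $D$ is equivalent to a quantifier-free formula of degree at most $D^{C_0(k+1)}$. This degree bound does not depend on the number of polynomials or free variables.

**Theorem 1:** Let $\mathbb G$ be connected with $\beta\ge2$. Every $(k,D)$-description satisfies

$$(k+1)\log D\ge\beta/C_0,\tag{17}$$

and if $k=0$, then $D\ge\beta2^\beta$. Conversely, for every $D\ge2$ there is a description with $k\le2N+O(M/\log D)$.

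*Proof:*

*Lower Bound:* Take the sign pattern of $\mathcal U^+$ and eliminate $\mathbf w$. Every point of $\Sigma$ is a limit of both convergent and non-convergent models in $\mathcal P(\mathbb G)$. So at each such point, some nonzero polynomial of the resulting formula vanishes.

There are finitely many polynomials, and hence one of them vanishes on a nonempty relatively open subset of $\Sigma$. By P4), $D^{C_0(k+1)}\ge\beta2^\beta$. If $k=0$, no elimination is needed and $D\ge\beta2^\beta$.

*Upper Bound:* Use (4), keeping the $V_i$ as auxiliary variables. At each node, split the incident edges into as few groups of size at most $\ell$ as possible. Introduce one variable for the sum of the $m_e$ in each group. In total there are at most $2N+2M/\ell$ variables.

The definition of one group sum has degree four and quantifies at most $\ell$ variables $m_e$. It therefore has a quantifier-free form of degree at most $4^{C_0(\ell+1)}$. Different groups are consistent, since $V_i,V_j>0$ determine $m_e>0$ uniquely.

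Take the largest $\ell\ge1$ with $4^{C_0(\ell+1)}\le D$. If there is none, then $D$ is bounded and (2) suffices. ■

*Remark 1:* If the average degree is at least three, then $\beta>M/3$. Any exact SDP test with affine blocks of bounded size then has $k+1=\Omega(M)$, however many blocks it uses. So (2) is optimal up to a constant factor. On the complete graph with $N\ge4$, the least possible $k+1$ is $\Theta(N^2/\log D)$ throughout $2\le D\le2^N$.

### B. Conditions Without Auxiliary Variables

Walk-summability states that the *comparison matrix*, with diagonal entries $p_{ii}$ and off-diagonal entries $-|p_{ij}|$, is positive definite [3]. For each sign pattern, this is a linear matrix inequality with no auxiliary variables. Theorem 1 leaves room for an exact test of this kind with an exponentially large matrix. The next theorem rules it out.

**Theorem 2:** Let $\mathbb G$ be connected with $\beta\ge2$. There is a sign pattern for which the convergent models in $\mathcal P(\mathbb G)$ cannot be characterized by $\mathbf L(\mathbf P)\succeq0$, or by $\mathbf L(\mathbf P)\succ0$, for any finite symmetric matrix $\mathbf L(\mathbf P)$ affine in $\mathbf P$.

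*Proof:* Take the sign pattern of $\mathcal U^+$. A strict inequality defines an open set, whereas the convergent set contains its boundary $\Sigma$. So suppose that $\mathbf L\succeq0$ is an exact test.

At a point with $F<0$, the inequality holds on a neighborhood. Let $\mathbf x$ be a null vector of $\mathbf L$ there, and let $\mathbf L'$ be the coefficient of any entry of $\mathbf P$. From $\mathbf L\pm\epsilon\mathbf L'\succeq0$ we get $\mathbf x^T\mathbf L'\mathbf x=0$, and then $\mathbf L'\mathbf x=\mathbf 0$. Thus $\mathbf x$ is a null vector for every $\mathbf P$. After removing this common kernel, $\mathbf L\succ0$ wherever $F<0$.

On $\Sigma$, the matrix $\mathbf L$ is positive semi-definite and singular. Hence Proposition 2 applies to $H=\det\mathbf L$. But $\det(\mathbf L+t\mathbf L')$ has only real roots when $\mathbf L\succ0$ and $\mathbf L'$ is symmetric. This contradicts P5). ■

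*Remark 2:* The assumption $\beta\ge2$ is necessary. For $\beta\le1$, convergence is equivalent to walk-summability. Sufficiency and the tree case are in [3]. For necessity with one cycle, delete leaves by Lemma 2, which takes Schur complements of the comparison matrix. On the remaining cycle, (4) gives

$$p_{ii}V_i=\sum_{e\ni i}(m_e+\tfrac12)>\sum_{j\in\mathcal N(i)}|p_{ij}|\sqrt{V_iV_j},$$

which is strict diagonal dominance after scaling.

## V. Lower Bounds on Distributed Verification

### A. Real-Valued Messages

Consider the bridge of Section III-C. The graph is public, and each of two parties knows the rows of $\mathbf P$ on its own side.

**Definition 2:** In a *protocol*, each message is a bit or a real number. It is a semialgebraic function of the sender's entries and the real numbers sent earlier. The step number and the earlier bits determine the next sender, message type and function, or else the final answer. For every $\mathbf P\in\mathcal P(\mathbb G)$, the protocol must stop and correctly report whether $\mathbf P$ is convergent. Its *cost* is the worst-case number of real messages.

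Bits are free, their number need not be uniformly bounded, and the functions need not be continuous. Since each local comparison can be announced as a bit, the model covers terminating algorithms built from arithmetic, comparisons, root extraction and exact semialgebraic solutions of local SDPs.

In this model, walk-summability can be decided with one real message, a Schur complement. All true marginal means and variances can be computed with two real messages in each direction.

The inputs producing a given bit string form a semialgebraic set, and there are countably many strings. Countably many semialgebraic sets of lower dimension cannot cover $\Sigma$. Therefore,

$$\text{the bit string is constant on some nonempty relatively open subset of }\Sigma.\tag{18}$$

**Lemma 4:** Use either list of Section III-C, and freeze the other coordinates at values from $\mathcal U^+$. Suppose a protocol sends the same bit string throughout a nonempty relatively open subset $\Omega$ of $\{(\boldsymbol\xi,\boldsymbol\eta):F=0\}$. Then it sends at least $\min(\dim\boldsymbol\xi,\dim\boldsymbol\eta)$ real numbers on these inputs.

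*Proof:* See Appendix B. ■

**Theorem 3:** Let $\mathbb G$ have a bridge with a cycle on each side. The minimum cost of a protocol across this bridge is exactly $\min(d_A,d_B)$.

*Proof:*

*Lower Bound:* Use the full lists. Freeze the other coordinates at a point of the set in (18), and apply Lemma 4.

*Upper Bound:* Assume $d_A\le d_B$. Using Lemma 2, party $A$ eliminates its leaves and then its nodes of degree two, always keeping $r$. If a nonpositive diagonal entry appears, it reports that the model is not convergent.

Otherwise, $\nu_A+1$ nodes and $\beta_A+\nu_A$ edges remain. Solvability of (4) is invariant under diagonal scaling, so $A$ scales every diagonal entry except $p_{rr}$ to one. It sends $p_{rr}$ and the edge weights. Party $B$ then decides (4), which is a semialgebraic condition. ■

Now let every node be a party that knows its own row of $\mathbf P$. Real numbers travel along edges, and each message may depend only on the real numbers its sender has received. Bits remain free and are visible to all. We call this a *network protocol*.

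**Corollary 1:** For every network protocol, there is a single $\mathbf P\in\mathcal P(\mathbb G)$ on which each bridge with a cycle on both sides carries at least $1+\min(\beta_A,\beta_B)$ real numbers.

In particular, let two complete graphs on $n\ge3$ nodes be joined by a path with $n$ inner nodes, so that $N=3n$. Exact verification then needs at least

$$(n+1)\left(1+\binom{n-1}2\right)=(1-o(1))\frac{N^3}{54}$$

real transmissions in the worst case, whereas all true marginals can be computed with $O(N^2)$.

*Proof:* Fix one spanning tree and base point, and choose $\mathcal U$ small enough for all the bridges. The set $\Sigma$ is the boundary of the convergent set, so it does not depend on the root. Statement (18) holds for the network protocol as well. Take a point of the open set it provides.

Each bridge induces a two-party protocol. Lemma 4, applied to the short lists through this point, gives the bound for every bridge at once. In the example there are $n+1$ bridges, and each side has cycle rank $\binom{n-1}2$.

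To compute the marginals, collect each complete graph at its end of the path. Perform Gaussian elimination along the path in both directions, and return the results to the nodes. ■

For exact terminating protocols, this answers the question left in [1, Remark 2]. The worst-case total cost cannot be $o(N^3)$, even if local computation is free.

### B. Binary Messages

A separation also holds for finite inputs and randomized protocols. These may use shared randomness and err with probability $1/3$.

We use two published results. First, suppose one party holds $(x_1,x_2)$ and the other holds $(x_1',x_2')$, both in $\{1,\ldots,R\}\times\{1,\ldots,R^2\}$. By the discrepancy bound of [16], deciding $x_1x_1'+x_2'\ge x_2$ takes $\Omega(\log R)$ bits. Second, two $n$-bit integers can be compared with $O(\log n)$ bits [17].

**Theorem 4:** For infinitely many $N$, there is an $N$-node graph of maximum degree four, with a bridge, that has the following property. For positive definite models with integer entries bounded by a suitable absolute constant, the randomized communication across the bridge is $\Theta(N)$ bits for deciding convergence, and $O(\log N)$ bits for deciding walk-summability.

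*Proof:* First, consider two nodes $r,r'$ with self-loops of weights $b,b'$, joined by a bridge of weight $-K$ for a large fixed integer $K$. Here $\boldsymbol\xi=(q_r,b)$ and $\boldsymbol\eta=(q_{r'},b')$. Fix $(\boldsymbol\xi^*,\boldsymbol\eta^*)$ with $F=0$. With all derivatives evaluated at this point and its minimizer, define

$$\alpha_1=\dot{\mathbf h}_A^T(\boldsymbol\xi-\boldsymbol\xi^*)/\ddot\Psi,\qquad \alpha_2=F(\boldsymbol\xi,\boldsymbol\eta^*),$$

$$\alpha_1'=\dot{\mathbf h}_B^T(\boldsymbol\eta-\boldsymbol\eta^*),\qquad \alpha_2'=F(\boldsymbol\xi^*,\boldsymbol\eta).$$

By P6), these are local coordinates for the two parties. By (13), the mixed Hessian of $F$ is $-\dot{\mathbf h}_A\dot{\mathbf h}_B^T/\ddot\Psi$. Hence $F=\alpha_2+\alpha_2'-\alpha_1\alpha_1'$ up to terms of third order.

Let $R=2^n$ with $n$ large, and let $\delta=R^{-4}$. Without communicating, the parties set

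$$\alpha_1=\delta x_1,\quad\alpha_2=\delta^2(x_2-\tfrac12),\quad\alpha_1'=\delta x_1',\quad\alpha_2'=-\delta^2x_2'.$$

Then

$$F=R^{-8}\left(x_2-\tfrac12-x_1x_1'-x_2'\right)+O(R^{-9}).\tag{19}$$

So the model is convergent exactly when $x_1x_1'+x_2'\ge x_2$. This remains true if its parameters are perturbed by $O(R^{-9})$.

Next, replace the self-loop at $r$ by a triangle with unit edge weights. Give the two new nodes the diagonal entry $\zeta=\sqrt{1+1/b}$, and put $p_{rr}=K+q_r+2\zeta b$. Do the same at $r'$. Lemma 2 reduces this six-node model to the previous one.

The six-node matrix is positive definite. Indeed, $\zeta>1$, and its ordinary Schur complement on $\{r,r'\}$ has diagonal entries $K+q_r+2b$ and $K+q_{r'}+2b'$ and off-diagonal entry $-K$.

Finally, we encode the six diagonal entries. Write each as $p-\alpha$ with $p\in\frac14\mathbb Z$ and $\alpha\in[\frac14,\frac12]$. Every such $\alpha$ equals $1/(p'-\alpha')$ for some $p'\in\frac14\mathbb Z\cap[\frac94,\frac92]$ and $\alpha'\in[\frac14,\frac12]$. Iterate this $9n$ times. Give the node the diagonal entry $p$, and attach a path with unit edge weights whose diagonal entries are the successive digits $p'$.

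The maps $t\mapsto1/(p'-t)$ preserve $[0,\frac23]$ and have Lipschitz constant below $\frac12$ there. Eliminating the paths thus uses positive pivots and restores the six entries to within $2^{-9n}=R^{-9}$. Positive definiteness and the sign of (19) are preserved.

Multiplying by four gives bounded integer entries on a graph with $N=54n+6$ nodes. The lower bound $\Omega(\log R)=\Omega(N)$ follows, and sending one side takes $O(N)$ bits.

For walk-summability, each party checks its own block of the comparison matrix and computes the Schur complement at its end of the bridge. Call these $S_A$ and $S_B$. It remains to test $S_A>p_{rr'}^2/S_B$. Both sides are ratios of $O(N)$-bit integers, so they are equal or differ by at least $2^{-O(N)}$. Scaling and rounding reduces the test to a comparison of $O(N)$-bit integers. ■

## VI. Numerical Examples

The following values are computed exactly and only illustrate the results.

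By Lemma 2, two triangles sharing a node reduce to one node with two self-loops. Take $b_1^2=32$ and $b_2^2=5$. In (10) the minimum is at $g=4$, with $s_1=12$ and $s_2=6$. The reduced model is convergent exactly when its diagonal entry is at least $14$. With $u=g/s_1$, the equations of Appendix A reduce to

$$(3u-1)(9u^3-15u^2-5u-5)=0.$$

Each root gives two values of $g$, so there are $\beta2^\beta=8$ solutions. Only the two with $u=\frac13$ have both $g$ and $u$ real.

The graph used in [1, Section VII] has $N=20$, $M=172$ and $\beta=153$. Condition (2) has $344$ auxiliary variables and degree two. A condition without auxiliary variables, valid for all weights on that graph, needs degree at least $153\cdot2^{153}>10^{48}$.

For two complete graphs on $100$ nodes joined by one edge, Theorem 3 gives a cost of exactly $4951$ real messages across that edge. Four suffice for the true marginals, and one for walk-summability.

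## VII. Conclusion

This paper established limits on simplifying the exact variance convergence test of [1]. On graphs of average degree at least three, its number of variables is optimal up to a constant factor among descriptions of bounded degree. Once there are two independent cycles, no linear matrix inequality can dispense with auxiliary variables. Across a bridge with a cycle on each side, no exact semialgebraic protocol improves on sending one reduced side. These bounds do not cover approximate tests, and they do not determine the arithmetic cost of solving (2) centrally.

## Appendix A: Proof of Lemma 3

At the minimizer in (10), the numbers $u_f=g/s_f$ satisfy

$$\sum_fu_f=\beta-1,\qquad u_f^2(g^2+4b_f^2)=g^2.\tag{20}$$

Let $\mathcal X$ be the set of complex solutions $(g,\mathbf u,\mathbf b)$ with $g\ne0$ and all $b_f\ne0$.

First, $\mathcal X$ is smooth and irreducible. It is the unramified cover

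$$2b_f=\pm\frac g{u_f}\sqrt{1-u_f^2}$$

of a Zariski open subset of the affine space $\{(g,\mathbf u):\sum_fu_f=\beta-1\}$. On this space, the $2\beta$ affine functions $1\pm u_f$ are nonconstant and pairwise non-proportional. This is clear for $\beta\ge3$, and for $\beta=2$ they are $1-u_1$, $1+u_1$, $u_1$ and $2-u_1$. So no nonempty product of distinct functions $1-u_f^2$ is a square, and the cover is connected.

Second, we count the points over a generic $\mathbf b$. When the $b_f^2$ are distinct and nonzero, the equations $s_f^2=g^2+4b_f^2$ define a compact Riemann surface with $2^\beta$ sheets over the $g$-line. On it consider

$$h=\sum_fg/s_f.$$

Over each of the $2\beta$ values $g=\pm2\sqrt{-1}\,b_f$ there are $2^{\beta-1}$ points, and $h$ has a simple pole at each. It has no other poles. Hence it takes the value $\beta-1$ exactly $\beta2^\beta$ times, counted with multiplicity.

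None of these points lies over $g=0$, where $h=0$. None lies over $g=\infty$, where $h$ is a sum of $\beta$ signs and has the parity of $\beta$. So all of them belong to $\mathcal X$.

Locally, $\mathcal X$ is the hypersurface $h=\beta-1$ in the variables $(g,\mathbf b)$, and $\partial h/\partial b_f\ne0$. Thus the multiplicities are all one whenever $\mathbf b$ is a regular value of the projection $\mathcal X\to\mathbb C^\beta$. Near a generic $\mathbf b$, there are therefore $\beta2^\beta$ distinct holomorphic branches.

Third, on each branch put $s_f=g/u_f$ and $\lambda=\sum_fs_f-(\beta-1)g$. By (20), the dependence through $g$ cancels on differentiating, so

$$\frac{\partial\lambda}{\partial b_f}=\frac{4b_f}{s_f},\qquad g=\frac{\sum_fs_f-\lambda}{\beta-1}.\tag{21}$$

The function $\lambda$ thus determines its branch, and the $\beta2^\beta$ functions $\lambda$ are distinct. Since $H_0(\lambda,\mathbf b)$ vanishes on the branch $\lambda=\Lambda$, irreducibility makes it vanish on all of $\mathcal X$. This proves the degree bound.

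Finally, suppose a branch $\lambda$ is real on an open set of real $\mathbf b$. By (21), its $s_f$ and $g$ are real, so $|u_f|<1$. The equation $\sum_fu_f=\beta-1$ then forces every $u_f>0$. Hence $|g|$ is the minimizer in (10), and at most two branches are of this kind.

Since $\beta2^\beta>2$, on any small generic real ball some branch takes non-real values on an open subset. That subset contains a point where $H_0(\cdot,\mathbf b)$ is nonzero. ■

## Appendix B: Proof of Lemma 4

Let $\tau_1,\ldots,\tau_n$ be the real messages, viewed as functions on $\Omega$. Semialgebraic functions are smooth outside a set of lower dimension. After shrinking $\Omega$, we may therefore assume that the $\tau_k$ are smooth. We may also assume that every map formed from some of $\boldsymbol\xi,\boldsymbol\eta,\gamma,\tau_1,\ldots,\tau_n$ has constant rank.

We use the usual *rectangle property*, which follows by induction on the steps. If $(\boldsymbol\xi,\boldsymbol\eta)$ and $(\boldsymbol\xi',\boldsymbol\eta')$ produce the same messages up to some step, then so does $(\boldsymbol\xi,\boldsymbol\eta')$. By P2), all these pairs are valid inputs.

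Differentiating $F=0$ and $\dot\Psi(\gamma,\cdot)=0$ on $\Omega$ gives

$$\omega:=\mathbf h_A^Td\boldsymbol\xi=-\mathbf h_B^Td\boldsymbol\eta,\qquad \ddot\Psi\,d\gamma=-\dot{\mathbf h}_A^Td\boldsymbol\xi-\dot{\mathbf h}_B^Td\boldsymbol\eta,\tag{22}$$

with all coefficients evaluated at $g=\gamma$.

Let $\mathcal D_k$ be the tangent space to the level set of $(\tau_1,\ldots,\tau_k)$ in $\Omega$. Put $\mathcal D_k^A=\mathcal D_k\cap\ker d\boldsymbol\xi$ and $\mathcal D_k^B=\mathcal D_k\cap\ker d\boldsymbol\eta$. These are the variations that each party cannot detect after $k$ real messages.

Say that $A$ *knows $\gamma$ at time $k$* if $d\gamma$ vanishes on $\mathcal D_k^A$, and likewise for $B$. By constant rank, this does not depend on the point of $\Omega$. We establish four facts.

*1) The form $\omega$ vanishes on $\mathcal D_n$.* Take a curve $(\boldsymbol\xi(s),\boldsymbol\eta(s))$ in a level set of all the messages. The answer along it is "convergent". By the rectangle property and P3), $F(\boldsymbol\xi(s),\boldsymbol\eta(0))\le0$, with equality at $s=0$. The derivative at $s=0$ is therefore zero, and it is the value of $\omega$ on the tangent vector.

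*2) Some party knows $\gamma$ at time $n$.* Since $\omega$ vanishes on each level set, so does its exterior derivative

$$d\omega=d\gamma\wedge\dot{\mathbf h}_A^Td\boldsymbol\xi.$$

For $X\in\mathcal D_n^A$ and $Y\in\mathcal D_n^B$, (22) gives

$$0=d\omega(X,Y)=-\ddot\Psi\,d\gamma(X)\,d\gamma(Y).$$

Hence $d\gamma$ vanishes on one of the two spaces.

*3) At some time, exactly one party knows $\gamma$.* By (22) and P6), neither knows it at time zero. If $A$ sends $\tau_k$, then $\tau_k$ is a function of $\boldsymbol\xi,\tau_1,\ldots,\tau_{k-1}$, so $\mathcal D_k^A=\mathcal D_{k-1}^A$. The same holds for $B$. Thus, at the first time $j$ when a party knows $\gamma$, the other does not. By symmetry, assume that $A$ knows it.

*4) At time $j$, the messages leave at most one direction of $\boldsymbol\eta$ undetermined.* Take a small piece $\mathcal L$ of a level set of $(\tau_1,\ldots,\tau_j)$ through a point $(\boldsymbol\xi^*,\boldsymbol\eta^*)$. By constant rank, its projection $\mathcal L_B$ to the $\boldsymbol\eta$-space is a manifold. Let $\mathcal Y$ be the tangent space of $\mathcal L_B$ at $\boldsymbol\eta^*$.

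Since $B$ does not know $\gamma$, there is an open interval $I$ such that, for each $g\in I$, the set $\mathcal L$ contains a point $(\boldsymbol\xi_g,\boldsymbol\eta^*)$ with $\gamma=g$. Let $\ell_g$ be the linear form $\mathbf h_B(g,\boldsymbol\eta^*)^T$ restricted to $\mathcal Y$. We claim that $\ell_g$ is injective for some $g\in I$.

This is clear if $\mathcal Y=\{\mathbf 0\}$. Otherwise, by P7), we can shrink $I$ so that $\ell_g\ne0$ throughout. Near $\boldsymbol\eta^*$, the set

$$\{\boldsymbol\eta\in\mathcal L_B:F(\boldsymbol\xi_g,\boldsymbol\eta)=0\}$$

is then a manifold with tangent space $\ker\ell_g$ at $\boldsymbol\eta^*$. The corresponding pairs $(\boldsymbol\xi_g,\boldsymbol\eta)$ lie in $\Omega$. By the rectangle property, they all have the same $\tau_1,\ldots,\tau_j$. Hence $\{\mathbf 0\}\times\ker\ell_g\subseteq\mathcal D_j^A$.

Since $A$ knows $\gamma$, (22) shows that $\dot\ell_g$ vanishes on $\ker\ell_g$. So $\dot\ell_g$ is a multiple of $\ell_g$ throughout $I$, and $\ker\ell_g$ does not depend on $g$. A nonzero vector in this kernel would contradict P7). This proves the claim.

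To finish, work at a point $(\boldsymbol\xi_g,\boldsymbol\eta^*)$ where $\ell_g$ is injective. For $X\in\mathcal D_n\subseteq\mathcal D_j$ we have $d\boldsymbol\eta(X)\in\mathcal Y$, and fact 1) gives $\ell_g(d\boldsymbol\eta(X))=-\omega(X)=0$. Therefore $\mathcal D_n\subseteq\ker d\boldsymbol\eta$.

In the tangent space of $\Omega$, the space $\mathcal D_n$ has codimension at most $n$. The space $\ker d\boldsymbol\eta$ has codimension $\dim\boldsymbol\eta$, because $\mathbf h_A\ne\mathbf 0$. Thus $n\ge\dim\boldsymbol\eta$. ■
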